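# The Uniqueness Theorem for Complex-Valued Neural Networks of Any Depth with Unrestricted Thresholds and the Exact Redundancy of the Parameters

Claude

*Autonomous unpublished manuscript*

We determine when a complex-valued neural network with the component-wise tanh activation is fixed by its input-output function, up to rotations and permutations of its hidden neurons. The depth, the widths and the thresholds are arbitrary, and Nitta's constraint on nearly rotation-equivalent neurons is removed. Outside four explicit degeneracies, each of which produces a continuum of networks, a function has only finitely many networks. We give a necessary and sufficient condition, testable in polynomial time, for these to be all equivalent. Under Nitta's constraint we count the redundancy exactly at every depth, which corrects the 3-layered theorem. For arbitrary networks we give a finite test for uniqueness among networks of no greater size, and prove this question coNP-complete. Finally, three rules are shown to generate every identity between networks.

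## 1. Introduction

Different values of the parameters of a neural network can give the same function. This redundancy affects both learning and statistical estimation, so one would like to know it exactly.

For real-valued tanh networks the answer is known. Sussmann [1] proved that an irreducible 3-layered network is determined up to sign changes and permutations. Fefferman [2] treated deep networks under genericity assumptions, and Vlačić and Bölcskei [3] removed those assumptions. Grohs and Trödler [4] have recently added full-rank and sampling theorems.

Nitta [5] stated a complex-valued version of Sussmann's theorem for 3-layered networks in which no two hidden neurons are *nearly rotation-equivalent*, and left the removal of this constraint open. Kobayashi [6] found that thresholds cause a further, *exceptional*, kind of reducibility and proposed a minimization method. He also showed that minimality and singularity are independent properties [7]. These works concern one hidden layer.

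The real-valued theory does not settle the complex-valued problem. A complex-valued neuron is a pair of real-valued units. The theorem of ref. 3 recovers the units that contribute to the function, but not how they are paired. Moreover, a unit may be shared by several neurons, or may cancel out of the function altogether.

This paper solves the pairing problem for layered networks of any depth.

- Theorem 1 gives a necessary and sufficient condition for uniqueness, with nearly rotation-equivalent neurons allowed.
- Theorem 2 gives the exact redundancy under Nitta's constraint. It can exceed the order of the group of ref. 5 by the product of the factorials of the hidden widths, and by no more.
- Theorem 3 reduces minimization, and uniqueness among networks of no greater size, to a finite list for every network. It also determines the complexity of the uniqueness question.
- Theorem 4 gives a complete set of rules for passing between networks with the same function. Zhang and Bölcskei [8] studied the analogous question for real-valued ReLU networks.

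Lemmas 1 and 2 are in substance due to Vlačić and Bölcskei; we include short independent proofs. The 3-layered examples below are close to the phenomena of refs. 6 and 7, and we claim no priority for the observation that thresholds cause extra redundancy.

Section 2 sets up the model, Section 3 contains the theorems, and Section 4 concludes. The longer proofs are in the appendix.

## 2. The Complex-Valued Neural Network

The activation function is

$$\sigma(u)=\tanh(\operatorname{Re}u)+i\tanh(\operatorname{Im}u).\tag{1}$$

A *network* has $L\ge1$ hidden layers and positive widths $n_0=m,n_1,\dots,n_{L+1}$. For an input $z\in\mathbb C^m$, its net inputs $u^\ell$ and outputs $a^\ell$ are

$$a^0=z,\qquad u^\ell=W_\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\sigma(u^\ell).\tag{2}$$

Here the weight matrices $W_\ell$ and the thresholds $b^\ell$ are complex, and $\sigma$ acts on each entry. The network *computes* $f=u^{L+1}$. Since $\sigma$ is injective, applying it also at the output, as in ref. 5, changes nothing below. Net inputs and outputs are regarded as functions of $z$.

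Let $G=\{1,i,-1,-i\}$. For $\rho\in G$ we call $\rho u$ a *rotation* of $u$. We have

$$\sigma(\rho u)=\rho\,\sigma(u),\qquad \sigma(u)=\tfrac12\sum_{\rho\in G}\rho^{-1}\tanh\operatorname{Re}(\rho u).\tag{3}$$

Hence $f$ is unchanged if the incoming weights and the threshold of a hidden neuron are multiplied by $\rho$ and its outgoing weights by $\rho^{-1}$. These transformations and the permutations within hidden layers generate a group $\mathcal W$ of order $\prod_{\ell=1}^L4^{n_\ell}n_\ell!$.

**Definition 1 (equivalence, identifiability)** *Two networks are* I-O equivalent *if they compute the same function, and* equivalent *if an element of $\mathcal W$ maps one to the other. The* size *of a network is its number of hidden neurons. A network is* identifiable *if every I-O equivalent network of no greater size is equivalent to it.*

**Definition 2 (separated network)** *For a neuron $k$ of hidden layer $\ell$, put $\varphi_k(\zeta)=(W_\ell\zeta+b^\ell)_k$, where $\zeta\in\mathbb C^{n_{\ell-1}}$. A network is* separated *if, in every hidden layer, the $2n_\ell$ functions $\operatorname{Re}\varphi_k,\operatorname{Im}\varphi_k$ are nonconstant and distinct up to sign, and every neuron has a nonzero outgoing weight.*

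(Remark) For one hidden layer and one output, these are exactly the networks in Theorem 1 of ref. 5: the irreducible networks with no nearly rotation-equivalent pair of hidden neurons. That theorem asserts that two such networks are equivalent if they are I-O equivalent.

**Proposition 1** *There are separated, I-O equivalent networks of the same widths that are not equivalent. With two hidden layers, even the absolute values of their weights can differ.*

*Proof.* For real $p,q,p',q'$,

$$\sigma(p+iq)+\sigma(p'+iq')=\sigma(p+iq')+\sigma(p'+iq).\tag{4}$$

Put $a_1=\sigma(z)$, $a_2=\sigma(z+1+i)$, $a_1'=\sigma(z+i)$ and $a_2'=\sigma(z+1)$. Then $a_1+a_2=a_1'+a_2'$. Both sides are separated networks, and only the left side has a hidden neuron with threshold zero.

Next put $v_1=a_1+ia_2$ and $v_2=ia_1+a_2$. Direct calculation gives $(1+i)a_1'=\operatorname{Re}v_1+i\operatorname{Im}v_2$ and $(1+i)a_2'=\operatorname{Re}v_2+i\operatorname{Im}v_1$. By eqn (4),

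$$\sigma(a_1+ia_2)+\sigma(ia_1+a_2)=\sigma((1+i)a_1')+\sigma((1+i)a_2').$$

Both sides are again separated. The matrix $W_2$ has no zero entry on the left and is diagonal on the right. □

(Remark) Thus Theorem 1 of ref. 5 needs a correction. Its proof uses Proposition 2 of that paper, according to which the constraint imposed within each network also holds between two networks. The first example shows that this is an additional hypothesis. Corollary 1 below gives the exact statement without it.

## 3. The Uniqueness Theorem for Complex-Valued Neural Networks of Any Depth

We begin with notation and preliminary results. For a network $N$, put

$$V_\ell=\operatorname{span}_{\mathbb C}\{1,a^\ell_1,\dots,a^\ell_{n_\ell}\},\qquad E_\ell=\{\rho u^\ell_k:\rho\in G,\ 1\le k\le n_\ell\},\qquad U_\ell=\{\operatorname{Re}u:u\in E_\ell\}.$$

The elements of $U_\ell$ are the *components* of layer $\ell$. They are the real and imaginary parts of its net inputs, taken with both signs. Note that $E_\ell\subset V_{\ell-1}$.

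Fix a hidden layer $\ell$, and let $c_k$ be column $k$ of $W_{\ell+1}$. A pair $(k,\rho)$ *carries* the component $\operatorname{Re}(\rho u^\ell_k)$. For $p\in U_\ell$, put

$$\gamma(p)=\sum_{(k,\rho)\text{ carrying }p}\rho^{-1}c_k.\tag{5}$$

**Definition 3 (proper network)** *A network is* proper *if the following hold in every hidden layer.*

- (P1) *No component is constant.*
- (P2) *The functions $1,a^\ell_1,\dots,a^\ell_{n_\ell}$ are linearly independent over $\mathbb C$.*
- (P3) *$c_k\ne0$ for every $k$.*
- (P4) *$\gamma(p)\ne0$ for every $p\in U_\ell$.*

**Definition 4 (cancelling set)** *A* cancelling set *is a nonempty set $S$ of pairs in one hidden layer, all carrying the same component, such that $\sum_{(k,\rho)\in S}\rho^{-1}c_k=0$.*

A failure of (P3) or (P4) gives a cancelling set. The next proposition therefore shows that no uniqueness up to a finite group is possible for a network that is not proper.

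**Proposition 2** *A network is an isolated point among the I-O equivalent networks of the same widths if and only if it satisfies (P1) and (P2) and has no cancelling set. Otherwise it lies on a nonconstant continuous curve of such networks.*

*Proof.* The proof is given in the appendix. □

**Proposition 3** *Two I-O equivalent networks of the same depth that satisfy (P2) are equivalent if and only if they have the same sets $E_1,\dots,E_L$.*

*Proof.* The group $\mathcal W$ preserves each $E_\ell$. Conversely, by (P2) no two net inputs of a hidden layer are rotations of each other. So if the sets agree, an element of $\mathcal W$ makes the net inputs agree neuron by neuron. By (P2), the net inputs determine the parameters. □

**Definition 5 (closed network)** *A network is* closed *if, for $1\le\ell\le L$,*

$$E_\ell=\{p+iq:\ p,q\in U_\ell\}\cap V_{\ell-1}.\tag{6}$$

In words, no new net input that the preceding layer can supply is obtained by recombining the components already present.

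Let $T_{-1}=\mathbb R$, let $T_0$ be the space of real-valued affine functions on $\mathbb C^m=\mathbb R^{2m}$, and put

$$T_{k+1}=T_0+\operatorname{span}_{\mathbb R}\{\tanh p:p\in T_k\},\qquad T=\bigcup_kT_k.$$

Every component of every network lies in $T$.

**Lemma 1** *If $p_1,\dots,p_n\in T$ are nonconstant and distinct up to sign, then $1$, the $2m$ real coordinates, and $\tanh p_1,\dots,\tanh p_n$ are linearly independent over $\mathbb C$.*

*Proof.* The proof is given in the appendix. □

So every $g\in T+iT$ has a unique *expansion* in these functions, once a sign is chosen in each pair $\pm p$. Let $\operatorname{supp}g$ be the set of nonconstant $\pm p$ for which $\tanh p$ occurs in it. For a vector of functions, take the union over the entries. By eqn (3), for nonconstant $p\in U_\ell$ the coefficient of $\tanh p$ in $u^{\ell+1}$ is $\gamma(p)$.

**Lemma 2** *All networks computing a nonconstant function $f$ have the same number $L$ of hidden layers. Define*

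$$U_L(f)=\operatorname{supp}f,\qquad U_\ell(f)=\bigcup_{p\in U_{\ell+1}(f)}\operatorname{supp}p\quad(1\le\ell<L).$$

*Every such network has $U_\ell(f)\subset U_\ell$. Equality holds for all $\ell$ if and only if the network satisfies (P1) and (P4).*

*Proof.* Let $Q_0=T_0$, and let $Q_\ell$ be the real span of $1$ and the functions $\tanh p$ with $p\in Q_{\ell-1}$. We claim that $Q_k\cap Q_\ell=\mathbb R$ for $k<\ell$. For $k=0$ this follows from Lemma 1. For $k\ge1$, the support of a nonconstant element of $Q_k\cap Q_\ell$ would contain a nonconstant element of $Q_{k-1}\cap Q_{\ell-1}$, so induction applies. The real and imaginary parts of the entries of $f$ lie in $Q_L$. Hence $f$ determines $L$.

We have $\operatorname{supp}u^{\ell+1}=\{p\in U_\ell:p\text{ nonconstant},\ \gamma(p)\ne0\}$. For $\ell<L$ this set also equals $\bigcup_{p\in U_{\ell+1}}\operatorname{supp}p$. Downward induction gives

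$$U_\ell(f)\subset\operatorname{supp}u^{\ell+1}\subset U_\ell.$$

Conditions (P1) and (P4) say that the second inclusion is always an equality. In that case the same induction makes the first an equality too. □

A proper network has $\operatorname{supp}f=U_L\ne\emptyset$, so Lemma 2 applies to it. We can now prove the main theorem.

**Theorem 1 (Uniqueness Theorem)** *Let $N$ be a proper network of any depth, computing $f$.*

1. *Every proper network $N'$ computing $f$ has the same depth and the same sets $U_\ell$ as $N$, and $n_\ell'\le2n_\ell$. These networks form at most $\prod_{\ell=1}^L(2n_\ell)^{4n_\ell}$ equivalence classes.*
2. *They are all equivalent to $N$ if and only if $N$ is closed.*

*For parameters in $\mathbb Q(i)$, whether a network is proper and closed can be decided in polynomial time.*

*Proof.* **Part 1.** Lemma 2 gives the depth and the sets $U_\ell$. The outputs of layer $\ell$ of $N'$ are independent and lie in the span of the functions $\tanh p$, $p\in U_\ell$. Hence $n'_\ell\le|U_\ell|/2\le2n_\ell$. The functions $p+iq$ with $p,q\in U_\ell$ form at most $4n_\ell^2$ rotation classes, so there are at most $(4n_\ell^2)^{2n_\ell}$ choices for $E'_\ell$. Proposition 3 gives the bound.

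**Part 2, sufficiency.** Let $N$ be closed. If $V'_{\ell-1}\subset V_{\ell-1}$, then part 1 and eqn (6) give $E'_\ell\subset E_\ell$, and so $V'_\ell\subset V_\ell$. Since $V_0'=V_0$, these inclusions hold in all hidden layers.

Suppose that every entry of $u^{\ell+1}$ lies in $V'_\ell$, as is true for $\ell=L$. By (P2), these entries have unique expressions in $1,a^\ell_1,\dots,a^\ell_{n_\ell}$. By (P3), every $a^\ell_k$ is used in one of them. So no neuron of layer $\ell$ can be missing from $N'$, and $E'_\ell=E_\ell$. In particular, the entries of $u^\ell$ lie in $V'_{\ell-1}$. Downward induction and Proposition 3 show that $N'$ is equivalent to $N$.

**Part 2, necessity.** Suppose that $e=p+iq$ lies in $V=V_{\ell-1}$, with $p,q\in U_\ell$ and $e\notin E_\ell$. Choose $u=p+iq'$ and $v=p'+iq$ in $E_\ell$. Then $q'\ne q$ and $p'\ne p$.

Call a function *admissible* if it lies in $V$, has real and imaginary parts in $U_\ell$, and is not a rotation of $u$. We show that $\sigma(u)$ is a linear combination of functions $\sigma(w)$ with $w$ admissible. Let $R$ be the space of real-valued functions in $V$.

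*Case $p\notin V$.* Put $e'=u+v-e=p'+iq'$. The differences $e-u$ and $e-v$ show that $q-q'$ and $p-p'$ lie in $R$. So $v,e,e'$ are congruent to $u$ modulo the complex subspace $R+iR$, and they differ from $u$. Since $u\notin R+iR$, no other rotation of $u$ is congruent to $u$. Thus $v,e,e'$ are admissible, and eqn (4) gives

$$\sigma(u)=\sigma(e)+\sigma(e')-\sigma(v).$$

*Case $p\in V$ and $q'\ne\pm p$.* Then $q'\in V$. The functions $(1+i)p$ and $(1+i)q'$ are admissible, and

$$(1+i)\sigma(u)=\sigma((1+i)p)+i\,\sigma((1+i)q').$$

*Case $p\in V$ and $q'=\pm p$.* The rotations of $u$ are the four functions $\pm p\pm ip$, so $q\neq\pm p$. Also $q\in V$. Hence $p+iq$ and $p-iq$ are admissible, and $\sigma(u)$ is a multiple of

$$\sigma(p+iq)+\sigma(p-iq)=2\tanh p.$$

Now replace the neuron whose net input is a rotation of $u$ by these admissible neurons, and rewrite the weights into the next layer so that its net inputs are unchanged. While (P2) fails in layer $\ell$, remove a dependent neuron and rewrite those weights again. Finally, working from layer $L$ downward, remove all neurons whose outgoing weights vanish. No layer becomes empty, because $f$ is nonconstant.

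The resulting network $N'$ computes $f$ and satisfies (P2) and (P3). No new component was introduced, so $U_j(f)\subset U_j'\subset U_j=U_j(f)$ for every $j$. By Lemma 2, $N'$ is proper. It is not equivalent to $N$, because $u\notin E'_\ell$.

**The test.** Proceed upward through the layers, stopping if (P1) fails. Equation (5) and the thresholds give the expansions of the next net inputs, with coefficients in $\mathbb Q(i)$. By Lemma 1, (P1)–(P4) are then questions of linear algebra over $\mathbb Q(i)$. Equation (6) requires at most $16n_\ell^2$ tests of membership in $V_{\ell-1}$. □

(Remark) The network $\sum_jc_j\sigma(z+t_j)$, with distinct real $t_j$, nonzero $c_j$ and $\sum_jc_j\ne0$, is proper and closed, although any two of its hidden neurons are nearly rotation-equivalent. Some functions, such as $\sigma(z+1)-\sigma(z)$, have no proper network. Theorems 3 and 4 cover them too.

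We next count the redundancy of a separated network. Let $M_\ell$ be the real matrix representing $W_\ell$, and let $J_\ell$ represent multiplication by $i$ on $\mathbb R^{2n_\ell}$. Consider tuples $h=(h_0,\dots,h_{L+1})$ of signed permutation matrices, multiplied layer by layer, and put

$$\Gamma=\{h:\ h_0=I,\ h_{L+1}=I,\ h_\ell M_\ell=M_\ell h_{\ell-1}\text{ for }1\le\ell\le L+1\}.$$

This finite group depends only on the weights. Since $J_\ell M_\ell=M_\ell J_{\ell-1}$ and $J_\ell^2=-I$, the map $h\mapsto\bar h=J^{-1}hJ$ is an automorphism of $\Gamma$ whose square is the identity. Put

$$\kappa(N)=\#\{h\in\Gamma:\bar h=h^{-1}\}.$$

The proof below transports a group action between hidden layers by means of real-valued uniqueness. A related idea is used for equivariant networks in ref. 9.

**Theorem 2** *Let $N$ be a separated network of any depth.*

1. *Every I-O equivalent network has at least $n_\ell$ neurons in each hidden layer $\ell$.*
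2. *Exactly $\kappa(N)\prod_{\ell=1}^L4^{n_\ell}n_\ell!$ networks of the same widths are I-O equivalent to $N$. They form $\kappa(N)$ equivalence classes.*
3. *$N$ is identifiable if and only if $\Gamma$ has odd order and all its elements commute with $J$.*
4. *$\kappa(N)\le\prod_{\ell=1}^Ln_\ell!$, and this bound is attained for every choice of widths.*

*Proof.* **Part 1.** Suppose that $1$ and the real coordinates of $a^{\ell-1}$ are independent, as is true for $\ell=1$. Then the $2n_\ell$ real coordinates of $u^\ell$ are nonconstant and distinct up to sign. Lemma 1 gives the same independence for $a^\ell$. Thus $|U_\ell|=4n_\ell$, each component is carried by one pair, and $N$ is proper. A neuron supplies at most four components, so Lemma 2 gives part 1.

**Part 2.** Let $N'$ be I-O equivalent to $N$, with the same widths. By Lemma 2, the real coordinates of its net inputs in layer $\ell$ arise from those of $N$ by a unique signed permutation $g_\ell$. Put $g_0=I$ and $g_{L+1}=I$. By the independence just proved, the real weights and thresholds of $N'$ are $g_\ell M_\ell g_{\ell-1}^{-1}$ and $g_\ell b^\ell$.

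Conversely, every such tuple $g$ defines a real-valued network computing $f$. Its weight matrices are complex-linear exactly when $K=g^{-1}Jg$ satisfies

$$K_\ell M_\ell=M_\ell K_{\ell-1}\qquad(1\le\ell\le L+1).\tag{7}$$

The signed permutations commuting with $J_\ell$ are the rotations and permutations of the neurons. So two tuples $g$ give the same $K$ exactly when their networks are equivalent, and each class has $|\mathcal W|$ members.

A signed permutation with square $-I$ fixes no coordinate axis. It therefore pairs the axes, and is conjugate to $J_\ell$ by a signed permutation. Hence the classes correspond to all tuples $K$ of signed permutations that satisfy eqn (7), $K^2=-I$, $K_0=J_0$ and $K_{L+1}=J_{L+1}$. On writing $K=Jh$, these conditions become $h\in\Gamma$ and $\bar h=h^{-1}$.

**Part 3.** By parts 1 and 2, identifiability means $\kappa(N)=1$. For any $g\in\Gamma$, the element $h=g^{-1}\bar g$ satisfies $\bar h=h^{-1}$. So $\kappa(N)=1$ forces $\bar g=g$ for all $g$. When this holds, $\kappa(N)$ counts the solutions of $h^2=1$. By the theorems of Cauchy and Lagrange, there is only one exactly when $|\Gamma|$ is odd.

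**Part 4.** Fix $K_{\ell-1}$. Label each of the $4n_\ell$ signed unit row vectors $e$ by $eM_\ell\ne0$. By eqn (7), $K_\ell$ sends the vectors with label $\lambda$ to those with label $\lambda K_{\ell-1}$.

If some $K_\ell$ exists, the labels fall into sets $\{\pm\lambda,\pm\lambda K_{\ell-1}\}$ of four distinct labels. The labels in one set have a common multiplicity $d$, and these numbers $d$ sum to $n_\ell$. On each set, $K_\ell$ is determined by a bijection from the vectors labelled $\lambda$ to those labelled $\lambda K_{\ell-1}$. So there are at most $\prod d!\le n_\ell!$ choices.

For equality, take all weights equal to $1$ and $b^\ell_k=k(1+i)$. This network is separated. In each hidden layer, permute the real parts by any $\tau_\ell$ and the imaginary parts by $\tau_\ell^{-1}$. Each choice gives an $h\in\Gamma$ with $\bar h=h^{-1}$. □

**Corollary 1** *Let $N$ be separated, with one hidden layer of $n$ neurons, and let $w_k$ be row $k$ of $W_1$. Call $k$ and $l$* twins *if $(w_l,c_l)=(\rho w_k,\rho^{-1}c_k)$ for some $\rho\in G$. If the classes of twins have sizes $d_1,\dots,d_s$, then exactly $4^nn!\,d_1!\cdots d_s!$ networks of size $n$ are I-O equivalent to $N$.*

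*Proof.* Rotate the neurons so that twins have equal weights. The row of $M_1$ and the column of $M_2$ belonging to $\operatorname{Re}(\rho u_k)$ encode $(\rho w_k,\rho^{-1}c_k)$, and $\Gamma$ consists of the signed permutations preserving these data. So $\Gamma$ permutes the real parts and the imaginary parts independently within each class. The map $h\mapsto\bar h$ exchanges the two permutations. Hence $\kappa(N)=\prod_jd_j!$. □

**Corollary 2** *Suppose that, for $1\le\ell\le L$, the rows of $W_\ell$ are nonzero, no two of them are rotations of each other, and the columns of $W_{\ell+1}$ are nonzero. Then the network is identifiable for all values of the thresholds.*

*Proof.* The rows of $M_\ell$ are nonzero and distinct up to sign. So the network is separated, and for $h\in\Gamma$ the equation $h_{\ell-1}=I$ implies $h_\ell=I$. Thus $\Gamma$ is trivial. □

We turn to minimality and identifiability for arbitrary networks. The difficulty is that a competing network may use components outside $U_\ell(f)$, and these range over a continuum. We show that they can be put in a standard position. The *length* of a function in $T$ is the Euclidean norm of the coefficients of its expansion.

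**Definition 6 (normal network)** *A network computing a nonconstant $f$ is* normal *if it satisfies (P2) and every net input of hidden layer $\ell$ is a rotation of some $p+iq$, where $p\in U_\ell(f)$ and one of the following holds:*

1. *$q\in U_\ell(f)$;*
2. *$q$ is the shortest real-valued function with $p+iq\in V_{\ell-1}$.*

The functions $q$ with $p+iq\in V_{\ell-1}$ form a finite-dimensional affine space, so the shortest one is unique. Once the lower layers are chosen, layer $\ell$ therefore has finitely many possible net inputs. By (P2), none is repeated, and they determine the parameters. So $f$ has finitely many normal networks, and they can be listed layer by layer.

**Lemma 3** *For every network $N'$ computing a nonconstant $f$, there is a normal network $N''$ computing $f$ with the following properties. It has no more neurons than $N'$ in any layer. If it has the same size as $N'$, satisfies (P1) and has no cancelling set, then $N''=N'$.*

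*Proof.* The proof is given in the appendix. □

**Theorem 3** *Let $N$ be any network, computing $f$.*

1. *If $f$ is nonconstant, the least size of a network computing $f$ is attained by one of its finitely many normal networks.*
2. *$N$ is identifiable if and only if it satisfies (P1) and (P2), has no cancelling set, and is equivalent to every normal network for $f$ of no greater size.*
3. *For parameters in $\mathbb Q(i)$, deciding identifiability is coNP-complete. It is already coNP-hard for one input, one hidden layer and one output.*

*Proof.* Part 1 follows from Lemma 3.

In part 2, necessity follows from Proposition 2, because $\mathcal W$ is finite. For sufficiency, note that $N$ is proper, so $f$ is nonconstant. Let $N'$ compute $f$ and have no greater size than $N$. The network $N''$ of Lemma 3 is then equivalent to $N$. So it has the same size as $N'$, satisfies (P1) and has no cancelling set. Hence $N'=N''$.

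For part 3, a failure of properness is detected in polynomial time, as in Theorem 1. If $N$ is proper but not identifiable, part 2 provides a certificate. It is either a cancelling set or the list of choices in Definition 6 for an inequivalent normal network of no greater size.

To check such a list, note that each $V_{\ell-1}$ is spanned by functions whose expansion coefficients have real and imaginary parts in $\{0,\pm1\}$, since a constant component of a normal network is zero. Each shortest $q$ thus solves a rational least-squares problem of polynomial size, and the sizes do not accumulate from layer to layer. Membership of the net inputs and of $f$ in the required spaces, condition (P2), and the criterion of Proposition 3 are checked by linear algebra. So the problem is in coNP.

For hardness, let $s_0,s_1,\dots,s_k$ be positive integers. It is NP-complete to decide whether some subfamily of $s_1,\dots,s_k$ has sum $s_0$ [10]. Let $N$ be

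$$f=s_0\,\sigma(z+i)+\sum_{j=1}^ks_j\,\sigma(z+j),\qquad z=x+iy.$$

The functions $x,x+1,\dots,x+k$ lie in $U_1(f)$. By Lemma 2, a network of size at most $k+1$ computing $f$ has, up to equivalence, the net inputs $z+j+i\beta_j$ with real $\beta_j$, for $0\le j\le k$.

Comparing the coefficients of $\tanh(x+j)$ shows that its output weights are the $s_j$. These are positive. So the coefficients of the functions $\tanh(y+\beta)$ agree with those of $f$ exactly when every $\beta_j$ is $0$ or $1$ and $\sum_{\beta_j=1}s_j=s_0$. The only solution with $\beta_0=1$ is $N$ itself. Hence $N$ is identifiable exactly when no subfamily of $s_1,\dots,s_k$ has sum $s_0$. □

Thus, unless P = NP, no polynomial-time criterion can replace the one in part 2.

Finally, we describe all identities between networks. Let $\mathcal F_0$ be the space of complex affine functions of $z$. For $\ell\ge1$, let $\mathcal F_\ell$ be the complex vector space with a basis consisting of $1$ and symbols $[\phi]$, $\phi\in\mathcal F_{\ell-1}$. An expression is *evaluated* by reading $[\,\cdot\,]$ as $\sigma(\cdot)$. Writing out eqn (2) gives an expression in $\mathcal F_L$ for each output of a network.

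Define the *formally real* expressions by $\mathcal R_0=\mathbb R$ and

$$\mathcal R_\ell=\operatorname{span}_{\mathbb R}\bigl\{1,\ [\phi+r]-[\phi]\ :\ \phi\in\mathcal F_{\ell-1},\ r\in\mathcal R_{\ell-1}\bigr\}.$$

Let $\mathcal Z_0=0$, and let $\mathcal Z_\ell$ be the complex span of the expressions

$$[c]-\sigma(c)1,\qquad[i\phi]-i[\phi],\qquad[\phi]+[\phi+r+is]-[\phi+r]-[\phi+is]\tag{8}$$

and $[\phi+\zeta]-[\phi]$, where $c\in\mathbb C$, $\phi\in\mathcal F_{\ell-1}$, $r,s\in\mathcal R_{\ell-1}$ and $\zeta\in\mathcal Z_{\ell-1}$. So $\mathcal Z_\ell$ consists of the consequences, under linear algebra and substitution, of three rules: evaluation of constants, rotation, and exchange of components.

**Theorem 4** *Two networks with $L$ hidden layers are I-O equivalent if and only if, for each output, the difference of their expressions lies in $\mathcal Z_L$.*

*Proof.* The proof is given in the appendix. □

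## 4. Conclusions

The function of a complex-valued neural network determines the components that contribute to it, but not their pairing into neurons. For proper networks of any depth, the pairing is unique exactly when the network is closed. For separated networks, the pairings of minimal size are counted by a finite group of symmetries of the weights. For all networks, identifiability has a finite test, and every redundancy follows from the three rules in eqn (8).

The results concern layered networks with the activation function (1). Networks with skip connections or other activation functions are not covered.

## Appendix

**Proof of Lemma 1:**

We compare orders of poles in a differential field, as in the classical theory of integration in finite terms [11]. We work in the fraction field of the ring of complex-valued real-analytic functions on $\mathbb R^{2m}$. The symbol $\partial$ denotes any of the partial derivatives. An element annihilated by all of them is constant.

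For a $\mathbb Q$-subspace $H$ with $T_{k-1}\subset H\subset T_k$, let $F(H)$ be the field generated by $\mathbb C$, the coordinates, and the functions $e^h$, $h\in H$. Put $F_k=F(T_{k-1})$. Since $\tanh p=1-2/(1+e^{2p})$, we have $T_k\subset F_k$. By induction on $k$, all these fields are closed under $\partial$. We prove by induction the statement

$$(A_k)\qquad q\in T_k\ \text{ and }\ e^q\in F_k\quad\Longrightarrow\quad q\in T_{k-1}.$$

Statement $(A_0)$ holds because the exponential of a nonconstant affine function is not rational. Assume $(A_k)$.

*Step 1. If $q_1,\dots,q_n\in T_k$ are distinct modulo $T_{k-1}$, then the $e^{q_j}$ are linearly independent over $F_k$.*

Take a shortest relation $\sum_jA_je^{q_j}=0$. Then $n\ge2$, and after division we may assume $A_1=1$ and $q_1=0$. Applying $\partial$ gives a shorter relation, so $\partial(A_2e^{q_2})=0$ for every $\partial$. Hence $e^{q_2}\in F_k$, contrary to $(A_k)$.

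It follows that, for $H$ as above and $s\in T_k\setminus H$, the function $e^s$ is transcendental over $F(H)$. Indeed, clearing denominators in a polynomial relation gives an $F_k$-linear relation among functions $e^{h+\nu s}$, with $h\in H$ and integers $\nu$. Exponents with different $\nu$ are distinct modulo $H$. So the terms for each $\nu$ sum to zero separately, and the polynomial is zero.

*Step 2. Let $q=q_0+\sum_{j=1}^nc_j\tanh p_j$, where $n\ge1$, $q_0\in T_k$, the $c_j$ are nonzero reals, and the $p_j\in T_k\setminus T_{k-1}$ are distinct up to sign. Then $e^q\notin F_{k+1}$.*

Suppose that $g=e^q$ is a rational function of the coordinates and finitely many $e^h$, $h\in T_k$. Choose a $\mathbb Q$-linear map $\chi:T_k\to\mathbb Q$ that vanishes on $T_{k-1}$ and on none of the $p_j$. Scale it so that the numbers $\nu_j=\chi(2p_j)$ and the finitely many $\chi(h)$ are integers. After changing signs and renumbering, $0<\nu_j\le\nu_1$ for all $j$.

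Put $H=\ker\chi$, $s=2p_1/\nu_1$ and $X=e^s$. Then $2p_j=\nu_js+\lambda_j$, with $\lambda_j\in H$ and $\lambda_1=0$. Both $g$ and $q$ lie in the rational function field $F(H)(X)$, and

$$\tanh p_j=1-\frac{2}{1+e^{\lambda_j}X^{\nu_j}}.$$

The number $\alpha=e^{i\pi/\nu_1}$ is a simple root of the first denominator. If it is a root of the $j$-th, then $e^{\lambda_j}\alpha^{\nu_j}=-1$. As $\lambda_j$ is real-valued, this forces $\lambda_j=0$ and $\nu_j=\nu_1$, so $j=1$. Also $q_0\in F(H)$. Hence $q$ has a simple pole at $X=\alpha$.

Choose $\partial$ with $\partial s\ne0$. It preserves the ring $F(H)[X]$, and $\partial(X-\alpha)=X\partial s$ does not vanish at $X=\alpha$. So $\partial q$ has a double pole there. But $\partial q=\partial g/g$ has at most a simple pole, as one sees by writing $g=(X-\alpha)^\nu g_1$ with $g_1$ regular and nonzero at $\alpha$. This contradiction proves Step 2.

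Every $q\in T_{k+1}\setminus T_k$ has the form in Step 2. So $(A_{k+1})$ holds, and Step 2 is valid for all $k$.

Now suppose that a real linear relation among the functions of Lemma 1 involves some $\tanh p_j$. Take the least $k$ such that $T_k$ contains all the $p_j$ involved. Collecting the affine terms and the terms with $p_j\in T_{k-1}$ into $q_0$ puts $q=0$ in the form of Step 2. This gives $1\notin F_{k+1}$, which is absurd. A complex relation splits into two real ones. □

**Proof of Proposition 2:**

If a component is constant, vary it through the threshold of its neuron. The output of that neuron changes by a constant, which the thresholds of the next layer can absorb. If (P2) fails, add any multiple of a linear relation to the weights and threshold of a neuron in the next layer.

Suppose that (P1) holds and that $S$ is a cancelling set carrying $p$. For real $t$, add $t\sum_{\rho:(k,\rho)\in S}\rho^{-1}$ to the threshold of each neuron $k$ in that layer. Since $p\ne0$, the set $S$ never contains both $(k,\rho)$ and $(k,-\rho)$. So the output of neuron $k$ changes by

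$$\bigl(\tanh(p+t)-\tanh p\bigr)\sum_{\rho:(k,\rho)\in S}\rho^{-1}.$$

Because $S$ is cancelling, the next net inputs do not change. Each of the three cases gives the required curve.

Conversely, let $N$ satisfy the three conditions, so that it is proper. Let I-O equivalent networks $N^{(j)}$ converge to $N$. Their net inputs converge pointwise, so (P1) holds for large $j$. If (P4) failed infinitely often, one fixed set of pairs would be cancelling for infinitely many $j$, and hence for $N$.

So, by Lemma 2, the components of $N^{(j)}$ eventually lie in the finite sets $U_\ell(f)$. By pointwise convergence, its net inputs then eventually equal those of $N$. By (P2), $N^{(j)}=N$ for large $j$. □

**Proof of Lemma 3:**

First change all constant components of $N'$ to zero, adjusting thresholds as in the preceding proof. We construct new layers from the bottom up, together with real-linear maps $\pi_\ell$. The map $\pi_0$ is the identity of $T_0$. For $\ell\ge1$, $\pi_\ell$ maps the real span of $1$ and the functions $\tanh p$, $p\in U'_\ell$, into $T$. Each map is extended complex-linearly, and we require

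$$\pi_\ell1=1,\qquad\pi_\ell\tanh p=\tanh p\quad(p\in U_\ell(f)),\qquad\pi_\ell a'^{\,\ell}_k=a''^{\,\ell}_k.\tag{9}$$

Suppose the layers below $\ell$ have been constructed. Put $\pi=\pi_{\ell-1}$ and $V=V''_{\ell-1}=\pi V'_{\ell-1}$, and let $R$ be the space of real-valued functions in $V$. By eqn (9) and Lemma 2, $\pi$ fixes every element of $U_\ell(f)$, and $U_\ell(f)\subset\operatorname{Re}V$.

For a coset $D=p+R$ in $\operatorname{Re}V$, the real-valued functions $q$ with $p+iq\in V$ form a coset $D^*$ that depends only on $D$. We have $D^{**}=-D$ and $R^*=R$. Define a map $\psi$ on $\operatorname{Re}V$ by the first of the following rules that applies, where $D=p+R$.

1. If $p\in U_\ell(f)$, then $\psi(p)=p$.
2. If $D=R$, or if neither $D$ nor $D^*$ meets $U_\ell(f)$, then $\psi(p)=0$.
3. If $D$ meets $U_\ell(f)$, then $\psi(p)$ is a fixed element of $D\cap U_\ell(f)$. Opposite elements are chosen for the distinct cosets $D$ and $-D$.
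4. Otherwise, $\psi(p)$ is the shortest element of $D$.

The map $\psi$ is odd, so $\Psi(p+iq)=\psi(p)+i\psi(q)$ commutes with rotations. For $u\in V$, the function $\Psi(u)$ is zero or congruent to $u$ modulo $R+iR$. So it lies in $V$. If it is nonzero, it has the form required in Definition 6.

Give neuron $k$ the net input $\Psi(\pi u'^{\,\ell}_k)$. Whenever this equals $\pi u'^{\,\ell}_k$, keep the old weights and threshold of the neuron. Put $\pi_\ell\tanh p=\tanh\psi(\pi p)$ for $p\in U'_\ell$. This is well defined by Lemma 1 and the oddness of $\psi$, and it satisfies eqn (9).

Keep the output parameters. Since $\pi_Lf=f$, the new network computes $f$. Finally, remove dependent neurons until (P2) holds, rewriting the following weights and thresholds each time. This removes all neurons with net input zero, and changes neither the spaces $V''_\ell$ nor the remaining net inputs. The result $N''$ is normal, and no layer has grown.

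Now suppose that no neuron was removed, and that $N''$ satisfies (P1) and has no cancelling set. Then $N'$ had no constant component, since such a component would have become and remained zero.

Suppose that $N'$ has a component $p\in U'_\ell\setminus U_\ell(f)$, and take $\ell$ as large as possible. The net inputs of layer $\ell+1$ are then fixed by the construction, so the weights into that layer were kept. Their support lies in $U_\ell(f)$, so $\gamma(p)=0$ in $N'$. All pairs carrying $p$ in $N'$ carry the same component $\psi(\pi p)$ in $N''$. They form a cancelling set there, which is a contradiction.

Thus $U'_\ell=U_\ell(f)$ for all $\ell$, and the construction changed nothing. □

**Proof of Theorem 4:**

We prove two statements by induction on $\ell$.

- An expression in $\mathcal F_\ell$ evaluates to zero exactly when it lies in $\mathcal Z_\ell$.
- It evaluates to a real-valued function exactly when it lies in $\mathcal R_\ell+\mathcal Z_\ell$.

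Both hold for $\ell=0$, because a real-valued complex affine function is constant. The "if" directions follow inductively from eqns (1), (3) and (4).

For the converses, let $V$ be the space of values of $\mathcal F_{\ell-1}$, and let $R$ be the space of real-valued functions in $V$. Work modulo $\mathcal Z_\ell$. By the induction hypothesis, $[\phi]$ depends only on the value $u\in V$ of $\phi$, so we write it as $[u]$. For the same reason, the exchange rule in eqn (8) is available for all $r,s\in R$.

The group $G$ acts freely on the nonzero elements of $V/(R+iR)$. Choose one function $u=p+iq$ for each orbit. Also choose one element $t$ from each pair $\pm t$ of nonconstant functions in $R$. The rules give

$$[r+is]=[r]+i[s],\qquad[u+r+is]=[u]+\bigl([u+r]-[u]\bigr)+i\bigl([-iu+s]-[-iu]\bigr).$$

Hence $\mathcal F_\ell/\mathcal Z_\ell$ is spanned by the chosen symbols $[u]$ and the formally real expressions

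$$1,\qquad[t]-[0],\qquad[u+r]-[u],\qquad[-iu+r]-[-iu]\qquad(0\ne r\in R).\tag{10}$$

The value of $[u]$ is $\tanh p+i\tanh q$. The values of the expressions (10) are

$$1,\qquad\tanh t,\qquad\tanh(p+r)-\tanh p,\qquad\tanh(q+r)-\tanh q.\tag{11}$$

If $w\in V$ and $\operatorname{Re}w\in R$, then $w\in R+iR$. So taking real parts is injective from $V/(R+iR)$ to $T/R$. Therefore the cosets $\pm p+R$ and $\pm q+R$, over all chosen $u$, are distinct and different from $R$. By Lemma 1, the functions (11), together with all the functions $\tanh p$ and $\tanh q$, are linearly independent.

It follows that the spanning set has independent values, which proves the first statement. For the second, consider a combination with coefficients $\alpha_b$ on the expressions (10), indexed by their values $b$, and coefficients $\beta_u$ on the symbols $[u]$. The imaginary part of its value is

$$\sum_b(\operatorname{Im}\alpha_b)\,b+\sum_u\bigl((\operatorname{Im}\beta_u)\tanh p+(\operatorname{Re}\beta_u)\tanh q\bigr).$$

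If this vanishes, every $\alpha_b$ is real and every $\beta_u$ is zero. So the combination lies in $\mathcal R_\ell+\mathcal Z_\ell$. This completes the induction, and the first statement for $\ell=L$ is the theorem. □
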